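\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\wid}{width}
\begin{document}
\title{The Price of Each Step: A Square-Root Law for Intermediate Formulations of Linear Two-Term Disjunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A square-root law for intermediate formulations}
\institute{}
\maketitle

\begin{abstract}
For a disjunction of two polytopes in $\R^n$, the extended convex hull formulation uses $n$ continuous auxiliary variables and the big-M formulation uses none. We determine, up to logarithmic factors, the best worst-case strength of formulations with $P$ such variables and $m$ constraints. Strength is measured by the \emph{gap}, the largest factor by which the continuous relaxation widens the range of a linear objective. For two full-dimensional polytopes with $f$ facets in total and $m\ge 40f$, the best gap that can be guaranteed is $1+\sqrt{(n-P)/\log m}$, up to powers of $\log f$. The upper bound rests on an approximate form of Fourier--Motzkin elimination, which can remove up to half of the auxiliary variables from any full-dimensional lifted polytope. The lower bound holds for two simplices. It also covers convex separable and second-order cone constraints, with $m$ counting their terms. In particular, a constant gap at polynomial size can require $n-O(\log^3 n)$ auxiliary variables, where the previous bound was $\Omega(n/\log n)$. For $k$ disjuncts, our bounds match up to a further factor $k^2$.
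\end{abstract}

\section{Introduction}
The two classical mixed-integer programming (MIP) models of a disjunction lie at opposite ends of a trade-off between size and strength \cite{vielma}. The big-M formulation adds only binary variables, and its continuous relaxation can be weak. The extended formulation of Balas \cite{balas} gives the convex hull, but it copies every variable, and the copies can be expensive in practice \cite{anderson}. Kronqvist, Misener and Tsay \cite{kmt,kmt2} proposed to work between these extremes. Their $P$-split formulations disaggregate only partial sums of the constraints, and they can outperform both classical models; see also \cite{tsay}. Under suitable assumptions, the $P$-split relaxations of a linear two-term disjunction form a hierarchy from big-M to the convex hull \cite[Corollary 2]{kmt}. This leaves a quantitative question: \emph{how strong can the best formulation of a given intermediate size be?}

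Earlier answers concern the ends of the range. Fourier--Motzkin elimination removes $d$ variables from a system of $f$ inequalities exactly, and leaves at most $(f+1)^{d+1}$ irredundant inequalities. With no continuous auxiliary variables and $m$ inequalities, a theorem of Barvinok \cite{barvinok} approximates the convex hull within about $\sqrt{n/\log m}$. The closest lower bounds are due to Conforti, Di Summa and Faenza \cite{cdf}. They show that a linear formulation of polynomial size can need $\Omega(n)$ auxiliary variables to be exact, and $\Omega(n/\log n)$ to be accurate within a constant factor. These bounds leave open, for example, whether half of the copies can always be dropped at a constant loss. Litvak, Rudelson and Tomczak-Jaegermann \cite{lrt} prove large approximation gaps, but for convex bodies that have no small extended formulation at all.

This paper answers the question over the whole range, for linear two-term disjunctions and up to logarithmic factors. Let the disjuncts be full-dimensional polytopes in $\R^n$ with $f$ facets in total. Allow one binary variable, $P\le n$ continuous auxiliary variables and $m\ge40f$ constraints. Then the best gap (Definition~\ref{def:gap}) that can be guaranteed lies between
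\begin{equation}\label{eq:law}
\frac{c}{\log f}\left(1+\sqrt{\frac{n-P}{\log m}}\right)
\qquad\text{and}\qquad
C\log^4\! f\left(1+\sqrt{\frac{n-P}{\log m}}\right),
\end{equation}
where $c,C>0$ are absolute constants. Worst-case strength is thus governed by the number of variables \emph{removed} from the convex hull formulation, and extra constraints compensate only through their logarithm.

For the upper bound, we map the extended formulation into a subspace by a random linear map, and we describe the image by sums of a few original inequalities. For a centrally symmetric lifted polytope, the Kadec--Snobar theorem \cite{ks} already removes $d$ variables at a loss of $1+\sqrt d$. The polytope of Balas is in general far from symmetric, and without symmetry the removal of $d$ prescribed variables can cost a factor close to $d$ (Section~\ref{sec:example}). Our construction needs no symmetry, and it also gains the factor $\sqrt{\log m}$.

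For the lower bound, we use random simplices, in the tradition of Gluskin \cite{gluskin} and \cite{lrt}. A union bound over all formulations is not available, because a formulation can have far more parameters than the instance. We instead extract from each formulation one matrix that has a short approximate description. No tight bound on the number of constraints is needed in this step.

Section~\ref{sec:upper} constructs the formulations and bounds their gap. Section~\ref{sec:lower} compares them with all other formulations of the same size. Both sections treat $k$ disjuncts, and \eqref{eq:law} is the case $k=2$.

\subsection{Background}
We study disjunctions
\begin{equation}\label{eq:disj}
\bigvee_{l=1}^k\left[A^l x\le b^l\right],\qquad x\in\R^n,\quad k\ge2,
\end{equation}
with $f$ inequalities in total. Constraints common to all disjuncts are repeated in each of them.

\begin{assumption}\label{ass:poly}
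Each set $K_l=\{x: A^lx\le b^l\}$ is a full-dimensional polytope.
\end{assumption}

In particular $f\ge k(n+1)$. We write $H=\conv(K_1\cup\dots\cup K_k)$. A \emph{formulation} is a system of constraints on $x$ and on auxiliary variables, some of them integer, whose feasible values of $x$ are exactly those in \eqref{eq:disj}.

\begin{assumption}\label{ass:terms}
Each constraint of a formulation requires a finite sum of \emph{terms} to be nonpositive. A term is either a convex function $h:\R\to\R$ of one affine form, or the Euclidean norm of an affine map of any dimension.
\end{assumption}

The \emph{size} of a formulation is its total number of terms, so a linear inequality counts once. Assumption~\ref{ass:terms} admits linear, convex quadratic and second-order cone constraints, as well as the convex additively separable constraints of \cite{kmt}. Our constructions use only linear inequalities.

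For a set $S$, let $\wid_S(a)=\sup_{x\in S}\ip ax-\inf_{x\in S}\ip ax$. We measure strength as in \cite{cdf}.

\begin{definition}\label{def:gap}
Let $R$ be the projection onto the $x$-space of the continuous relaxation of a formulation. The \emph{gap} of the formulation is
\[
\gap=\sup_{a\ne0}\ \wid_R(a)/\wid_H(a).
\]
\end{definition}

The gap is at least $1$. For every linear objective, the relaxation bound is off by at most $\gap-1$ times the range of the objective over \eqref{eq:disj}. After its equations are eliminated, the formulation of Balas has $k-1$ binary variables, $(k-1)n$ continuous auxiliary variables and gap $1$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}_{\rm op}$ and $\norm{\cdot}_F$ for the operator and Frobenius norms, and $\Pi_V$ for the orthogonal projection onto $V$. The letter $g$ denotes a standard Gaussian vector of the appropriate dimension. We use five known facts.

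\begin{description}
\item[(F1)] \emph{Gaussian estimates} \cite{ds,pisier}. An $L$-Lipschitz function of $g$ exceeds its mean by $\tau$ with probability at most $e^{-\tau^2/(2L^2)}$. A seminorm is Lipschitz with constant at most $\sqrt{\pi/2}\,\E\norm g$, and its mean at a centered Gaussian vector is monotone in the covariance. For a standard Gaussian $a\times b$ matrix with $a\ge b$, the largest singular value has mean at most $\sqrt a+\sqrt b$, and the smallest has mean at least $\sqrt a-\sqrt b$.

\item[(F2)] \emph{Sampling} \cite{rudelson,tropp}. If $\xi_1,\dots,\xi_r$ are independent copies of $\xi\in\R^d$, with $|\xi|\le1$ and $\E\,\xi\xi^T=\Sigma$, then
\[
\E\Big\|\frac1r\sum_i\xi_i\xi_i^T-\Sigma\Big\|_{\rm op}\le C\sqrt{\frac{\norm\Sigma_{\rm op}\log 2d}{r}}+\frac{C\log 2d}{r}.
\]

\item[(F3)] \emph{Sparsification} \cite{bss}. If $K$ is a finite nonnegative combination of matrices $v_iv_i^T$ with $v_i\in\R^N$, then some nonnegative combination $K'$ of at most $36N$ of them satisfies $K\preceq K'\preceq2K$.

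\item[(F4)] \emph{Pisier's inequality} \cite[Chapters 2--3]{pisier}. Let $\norm\cdot$ be a norm on $\R^D$ with dual norm $\norm\cdot_*$. For linear $T:\R^q\to\R^D$, put $\ell(T)=(\E\norm{Tg}^2)^{1/2}$. Then every linear $W:\R^D\to\R^q$ satisfies
\[
\E\|W^Tg\|_*\le C\log(2D)\,\sup\{\tr(WT):\ell(T)\le1\}.
\]

\item[(F5)] \emph{Optimal designs} \cite{kw}. A compact set $S$ spanning $\R^D$ carries a finitely supported probability measure whose second moment matrix $M$ satisfies $\sigma^TM^{-1}\sigma\le D$ for all $\sigma\in S$, with equality on the support.
\end{description}

\section{Relaxations by approximate elimination}\label{sec:upper}
We first derive the relaxations for an arbitrary lifted polytope. Let
\[
Q=\{w=(x,y)\in\R^r\times\R^q:\ \ip{a_j}{w}\le\beta_j,\ j=1,\dots,f\}
\]
be bounded and full-dimensional, so that $f>r+q$. Let $Y=\{0\}\times\R^q$ be the space of auxiliary directions.

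Choose a linear map $Z:\R^{r+q}\to Y$ whose fixed points form a subspace of dimension $d$, and put $\Phi=I-Z$. The map $\Phi$ does not change $x$, and its range has dimension $r+q-d$. The range therefore has linear coordinates $(x,z)$ with $z\in\R^{q-d}$. The image $\Phi(Q)$ is an exact formulation with $d$ fewer variables, but it may have too many facets. We keep only those valid inequalities whose normal is a sum of $t$ original normals.

\begin{definition}
The \emph{$(Z,t)$-reduction} $Q'$ of $Q$ consists of all $w$ in the range of $\Phi$ such that
\begin{equation}\label{eq:reduction}
\ip{a_{j_1}+\dots+a_{j_t}}{w}\le\max_{w'\in Q}\ \ip{a_{j_1}+\dots+a_{j_t}}{\Phi w'}
\end{equation}
for all $j_1,\dots,j_t\in\{1,\dots,f\}$, with repetitions allowed.
\end{definition}

\begin{lemma}\label{lem:valid}
The reduction $Q'$ is a polytope with $q-d$ auxiliary variables and at most $f^t$ inequalities. Its projection onto the $x$-space contains that of $Q$.
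\end{lemma}
\begin{proof}
The choice $j_1=\dots=j_t=j$ bounds $\ip{a_j}w$ from above for each $j$, so $Q'$ is bounded. Moreover $\Phi(Q)\subseteq Q'$, and $\Phi$ preserves $x$.\qed
\end{proof}

\begin{remark}
For $t=1$ no inequality is added. The reduction substitutes a linear function of $(x,z)$ for $y$ and adjusts the right-hand sides, each by solving one linear program.
\end{remark}

\subsection{Properties of the reduced formulation}
Two lemmas prepare the choice of $Z$. The first selects coordinates on $Y$. It is due to Lewis \cite{lewis} and to Figiel and Tomczak-Jaegermann \cite{ftj}, combined with (F4). We include the short proof of the version that we need.

\begin{lemma}\label{lem:position}
Let $\norm\cdot$ be a norm on $\R^D$ and $Y$ a subspace of dimension $q$. There are linear maps $U:\R^q\to Y$ and $W:\R^D\to\R^q$ with $WU=I$ and
\[
\E\norm{Ug}\cdot\E\|W^Tg\|_*\le Cq\log(2D).
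\]
\end{lemma}
\begin{proof}
Let $U:\R^q\to Y$ maximize $|\det U|$ subject to $\ell(U)\le1$. For $T:\R^q\to Y$ and $\varepsilon>0$ we have $|\det(U+\varepsilon T)|\le|\det U|(1+\varepsilon\ell(T))^q$. Hence $\tr(U^{-1}T)\le q\,\ell(T)$. By the Hahn--Banach theorem, this functional extends with the same bound to all $T:\R^q\to\R^D$. Write the extension as $\tr(WT)$. Then $W=U^{-1}$ on $Y$, and (F4) gives the claim.\qed
\end{proof}

In a general normed space, a random signed sum of $t$ unit vectors can have norm of order $t$. The next lemma gives order $\sqrt t$, up to logarithms, for vectors taken from a randomly rotated list. This remains true when they are selected after the rotation is known.

\begin{lemma}\label{lem:type}
Let $\norm\cdot$ be a seminorm on $\R^p$ and $\mu=\E\norm g$. Let $\xi_1,\dots,\xi_f\in\R^d$ have length at most $1$, where $d\le\min\{p,f\}$ and $f\ge2$. For a $p\times d$ matrix $G$, put
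\[
\Psi(G)=\sup\big\{\E_g\|G\Sigma^{1/2}g\|:\ \Sigma\in\conv\{\xi_j\xi_j^T\}\big\}.
\]
Then a uniformly random linear isometry $J:\R^d\to\R^p$ satisfies
\[
\E\,\Psi(J)\le C\mu\,p^{-1/2}\log^2 f.
\]
\end{lemma}
\begin{proof}
Let $G$ be standard Gaussian. In its polar decomposition $G=JS$, the factors are independent, $J$ is uniform, and $\E S=\kappa I$ by rotation invariance. Since $\norm G_F^2\le\norm G_{\rm op}\tr S$, the Cauchy--Schwarz inequality gives
\[
\kappa d\ge(\E\norm G_F)^2/\E\norm G_{\rm op}\ge c\,d\sqrt p.
\]
As $\Psi$ is convex and homogeneous, $\kappa\,\E\Psi(J)\le\E\Psi(G)$. It therefore suffices to prove $\E\Psi(G)\le C\mu\log^2f$.

Call a subspace $V$ \emph{spanned} if it is the span of some of the $\xi_j$, and put $F_V(G)=\E_g\norm{G\Pi_Vg}$. This function has mean at most $\mu\sqrt{\dim V}$. By (F1), it is $2\mu$-Lipschitz in the Frobenius norm. Let $\Theta$ be the maximum of $F_V(G)/\sqrt{\dim V}$ over all nonzero spanned $V$. At most $f^i$ spanned subspaces have dimension $i$, so
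\[
\Pr\big(\Theta>\mu+2\mu\tau\big)\le\sum_{i\ge1}f^ie^{-i\tau^2/2}.
\]
Hence $\E\Theta\le C\mu\sqrt{\log f}$.

Now fix $\Sigma=\sum_j\rho_j\xi_j\xi_j^T$, where $\rho$ is a probability vector. We construct spanned subspaces $\{0\}=V_0\subseteq V_1\subseteq\cdots$ with
\begin{equation}\label{eq:chain}
\|\Pi_{V_i^\perp}\Sigma\,\Pi_{V_i^\perp}\|_{\rm op}\le2^{-i},\qquad \dim V_i\le C2^i\log f.
\end{equation}
Given $V_i$, draw $\lceil C'2^i\log f\rceil$ indices from $\rho$, for a large constant $C'$. By (F2), for some outcome the empirical second moment of the vectors $\Pi_{V_i^\perp}\xi_j$ is within $2^{-i-1}$ of $\Pi_{V_i^\perp}\Sigma\Pi_{V_i^\perp}$. Adjoin the sampled $\xi_j$ to $V_i$ to obtain $V_{i+1}$. The empirical matrix vanishes on $V_{i+1}^\perp$, which gives \eqref{eq:chain} for $i+1$. Stop at $i_0=\lceil\log_2d\rceil$, and let $V_{i_0+1}$ be the span of all $\xi_j$. Its dimension is at most $2^{i_0}$.

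The vector $\Sigma^{1/2}g$ is the sum of the vectors $(\Pi_{V_{i+1}}-\Pi_{V_i})\Sigma^{1/2}g$ for $0\le i\le i_0$. By \eqref{eq:chain}, the $i$th of them has covariance at most $2^{-i}\Pi_{V_{i+1}}$. Therefore
\[
\E_g\|G\Sigma^{1/2}g\|\le\sum_{i=0}^{i_0}2^{-i/2}F_{V_{i+1}}(G)\le C\,\Theta\log^{3/2}f.
\]
The right-hand side does not depend on $\Sigma$, and taking expectations finishes the proof.\qed
\end{proof}

We can now bound the loss caused by the reduction.

\begin{theorem}\label{thm:elim}
Let $Q\subset\R^r\times\R^q$ be a full-dimensional polytope given by $f$ inequalities, and let $1\le d\le q/2$ and $t\ge1$ be integers. There is a polytope $Q'\subset\R^r\times\R^{q-d}$ with at most $f^t$ inequalities whose projection onto the $x$-space contains that of $Q$, such that every linear objective $a$ depending only on $x$ satisfies
\[
\max_{Q'}\ip a\cdot\le\max_Q\ip a\cdot+C\sqrt{d/t}\,\log^{7/2}\! f\cdot\wid_Q(a).
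\]
\end{theorem}
\begin{proof}
Translate so that $0\in Q$. Let $\norm\cdot$ be the norm with unit ball $Q-Q$. Its dual norm is $\norm\cdot_*=\wid_Q$. Take $U,W$ from Lemma~\ref{lem:position}, and put $\mu=\E\norm{Ug}$ and $\mu_*=\E\|W^Tg\|_*$, so that $\mu\mu_*\le Cq\log f$. Let $u_j=U^Ta_j$, and scale the inequalities so that $|u_j|\in\{0,1\}$.

\emph{Choice of $Z$.} Fix two orthogonal subspaces of $\R^q$ of dimension $\lfloor q/2\rfloor$. Let $J_1$ and $J_2$ be independent uniformly random isometries from $\R^d$ into the first and the second. Put
\[
S=J_1J_2^T+J_2J_1^T,\qquad Z=USW.
\]
The matrix $S$ has eigenvalue $1$ on the range of $J_1+J_2$, eigenvalue $-1$ on the range of $J_1-J_2$, and eigenvalue $0$ on the orthogonal complement of both. So the fixed space of $Z$ has dimension $d$. Define
\[
M=\sup\big\{\E_g\|W^TS\Sigma^{1/2}g\|_*:\ \Sigma\in\conv\{u_ju_j^T\}\big\}.
\]
Each column of $J_2$ is uniform on a unit sphere, so each coordinate of $J_2^Tu_j$ is subgaussian with parameter $C/\sqrt q$. Hence $\varrho=\max_j|J_2^Tu_j|$ has mean at most $C\sqrt{d\log f/q}$. Condition on $J_2$, and apply Lemma~\ref{lem:type} to $J_1$, the vectors $J_2^Tu_j/\varrho$ and the seminorm $\|W^T\cdot\|_*$ on the first subspace. This seminorm has Gaussian mean at most $\mu_*$. So the summand $J_1J_2^T$ contributes at most $C\varrho\mu_*q^{-1/2}\log^2f$ to $M$ in conditional expectation; for $\varrho=0$ this is trivial. The other summand is treated in the same way. We may therefore fix $J_1,J_2$ with
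\begin{equation}\label{eq:M}
M\le C\,\frac{\sqrt d}{q}\,\mu_*\log^{5/2}f.
\end{equation}
Let $Q'$ be the $(Z,t)$-reduction of $Q$. By Lemma~\ref{lem:valid}, only the error bound remains to be shown.

\emph{The dual multipliers are small.} Let $a\perp Y$. Linear programming duality gives $\omega\ge0$ with $a=\sum_j\omega_ja_j$ and $\sum_j\omega_j\beta_j=\max_Q\ip a\cdot$. The slacks $s_j(w)=\beta_j-\ip{a_j}w$ then satisfy $\sum_j\omega_js_j(w)\le\norm a_*$ on $Q$. For $w,w'\in Q$ we have $|\ip{a_j}{w-w'}|\le s_j(w)+s_j(w')$. It follows that
\[
\sum_j\omega_j|\ip{a_j}v|\le2\norm v\norm a_*\qquad\text{for all }v\in\R^{r+q}.
\]
Taking $v=Ug$ and averaging gives
\begin{equation}\label{eq:Omega}
\Omega:=\sum_{j:\,u_j\ne0}\omega_j\le\sqrt{2\pi}\,\mu\norm a_*.
\end{equation}

\emph{Sampling the multipliers.} Let $w\in Q'$. Since $0\in Q$ and $Z^Ta_j=W^TSu_j$, inequality \eqref{eq:reduction} implies
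\begin{equation}\label{eq:tuple}
-\sum_{i=1}^ts_{j_i}(w)\le\Big\|W^TS\sum_{i=1}^tu_{j_i}\Big\|_*.
\end{equation}
In particular $s_j(w)\ge0$ whenever $u_j=0$. As $\ip aw-\max_Q\ip a\cdot=-\sum_j\omega_js_j(w)$, we may assume $\Omega>0$. Following Maurey's empirical method \cite{maurey}, draw $j_1,\dots,j_t$ independently from $\{j:u_j\ne0\}$ with probabilities $\omega_j/\Omega$. Averaging \eqref{eq:tuple} gives
\[
\ip aw-\max_Q\ip a\cdot\le\frac\Omega t\,\E\Big\|W^TS\sum_{i=1}^tu_{j_i}\Big\|_*.
\]
The summands are centered, because $\E u_{j_i}=U^Ta/\Omega=0$. Symmetrization introduces independent random signs at the cost of a factor $2$. By Jensen's inequality, the signs can be replaced by standard Gaussians at the cost of a factor $\sqrt{\pi/2}$. Given the indices, the resulting Gaussian sum has covariance in $t\cdot\conv\{u_ju_j^T\}$. The expectation above is therefore at most $\sqrt{2\pi t}\,M$. By \eqref{eq:M} and \eqref{eq:Omega}, the error is at most
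\[
C\sqrt{d/t}\ \frac{\mu\mu_*}{q}\,\log^{5/2}\!f\cdot\norm a_*\le C\sqrt{d/t}\,\log^{7/2}\!f\cdot\wid_Q(a),
\]
as claimed.\qed
\end{proof}

When a constant fraction of the copies is to be removed, we can afford to remove them all. The next lemma and its proof are Barvinok's \cite{barvinok}, restated for widths.

\begin{lemma}\label{lem:barvinok}
For every convex body $H\subset\R^n$ and integer $t\ge1$, there is a polytope $R\supseteq H$ with at most $72n^t$ inequalities such that $\wid_R\le\sqrt{2e(1+n/t)}\,\wid_H$.
\end{lemma}
\begin{proof}
Let $B=\{a:\wid_H(a)\le1\}$. The tensors $a^{\otimes t}$, $a\in B$, span a space of dimension $D=\binom{n+t-1}{t}$, which is at most $n^t$ and at most $(e(1+n/t))^t$. Apply (F5) to these tensors and (F3) to the resulting matrix $M$. This gives $M'$ with $M\preceq M'\preceq2M$, supported on the tensors of a set $B_0\subset B$ of at most $36D$ points. The total weight of $M'$ is $\tr(M^{-1}M')/D\le2$. Thus, for $a\in B$ and $x\in\R^n$,
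\[
\ip ax^{2t}\le D\,(x^{\otimes t})^TM'x^{\otimes t}\le2D\max_{a'\in B_0}\ip{a'}x^{2t}.
\]
Hence $B\subseteq(2D)^{1/(2t)}\conv(\pm B_0)$. Let $R$ be the intersection of the supporting halfspaces of $H$ with normals in $\pm B_0$. The function $\wid_R$ is sublinear and at most $1$ on $\pm B_0$, which proves the bound.\qed
\end{proof}

The two constructions together cover every number of variables between big-M and the convex hull.

\begin{theorem}\label{thm:upper}
Let \eqref{eq:disj} satisfy Assumption~\ref{ass:poly}, and let $0\le d\le(k-1)n$ and $m\ge40f$ be integers. There is a linear formulation with $k-1$ binary variables, at most $(k-1)n-d$ continuous auxiliary variables, size at most $m$, and
\[
\gap\le C\log^4\!f\left(1+\sqrt{\frac{d}{k\log m}}\right).
\]
\end{theorem}
\begin{proof}
For $d=0$, use the formulation of Balas. Otherwise let $t\ge1$ be the largest integer with $40f^t\le m$, so that $\log m\le Ct\log f$. Both constructions below contain the big-M constraints
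\begin{equation}\label{eq:bigM}
A^lx\le b^l+M^l(1-\lambda_l),\quad\lambda_l\ge0\qquad(l=1,\dots,k).
\end{equation}
Here $\lambda_1,\dots,\lambda_{k-1}$ are binary, $\lambda_k=1-\sum_{l<k}\lambda_l$, and the vectors $M^l$ are large enough to be valid. These $f+k$ inequalities exclude every $x$ outside the disjunction when $\lambda$ is integral.

If $d\ge kn/12$ or $n<4$, add the inequalities of Lemma~\ref{lem:barvinok}. There are at most $72n^t\le36f^t$ of them. The gap is at most $C(1+\sqrt{n/t})$, which is within the stated bound.

In the remaining case, form $h=\lfloor k/2\rfloor\ge k/3$ pairs of disjuncts, and put $d_0=\lceil d/h\rceil$. Then $d_0\le1+3d/k\le n/2$. For the $i$th pair, consider
\[
Q_i=\big\{((x,\lambda),y):\ A^{2i-1}(x-y)\le(1-\lambda)b^{2i-1},\ \ A^{2i}y\le\lambda b^{2i}\big\}.
\]
Under Assumption~\ref{ass:poly}, these inequalities imply $0\le\lambda\le1$. The set $Q_i$ is a full-dimensional polytope whose projection onto $x$ is $\conv(K_{2i-1}\cup K_{2i})$ \cite{balas}. Theorem~\ref{thm:elim} removes $d_0$ of the $n$ variables $y$ and gives a polytope $Q_i'$. Impose
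\[
(x^i,\lambda_{2i},z^i)\in(\lambda_{2i-1}+\lambda_{2i})\,Q_i',\qquad z^i\in\R^{n-d_0},
\]
by multiplying the right-hand sides of $Q_i'$ by $\lambda_{2i-1}+\lambda_{2i}$. If $k$ is odd, add a copy $x^{h+1}$ with $A^kx^{h+1}\le\lambda_kb^k$. Use the equation $x=\sum_ix^i$ to eliminate one copy.

The system has $(k-1)n-hd_0\le(k-1)n-d$ continuous auxiliary variables and at most $f^t+f+k$ inequalities. Each $x\in K_l$ is feasible with $\lambda_l=1$: set the copy belonging to $l$ equal to $x$, lift it to $Q_i'$ if $l$ lies in pair $i$, and set all other copies and their auxiliary variables to zero. Together with \eqref{eq:bigM}, this shows that the system is a formulation.

The $Q_i'$ are bounded. So in the continuous relaxation, $x$ is a convex combination of points in their projections and, for odd $k$, a point of $K_k$. Applying Theorem~\ref{thm:elim} to $a$ and $-a$ gives $\gap\le1+C\sqrt{d_0/t}\,\log^{7/2}f$. The bound follows from $d_0\le1+3d/k$ and $\log m\le Ct\log f$.\qed
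\end{proof}

\subsection{Illustrative examples}\label{sec:example}
The first example shows that Theorem~\ref{thm:elim} depends on the freedom to choose the eliminated directions. Consider
\begin{equation}\tag{ex-1}
-y_s\le x_{si}\le y_s\quad(s,i=1,\dots,q),\qquad\sum_sy_s\le1.
\end{equation}
Its projection is $X=\{x:\sum_s\max_i|x_{si}|\le1\}$. Suppose that we eliminate all $q$ auxiliary variables and describe a relaxation $R\supseteq X$ by $m$ inequalities $\ip ax\le1$. Validity gives $\sum_i|a_{si}|\le1$ for each $s$.

Let $\xi$ have one entry $\pm1$ in each group $s$ and zeros elsewhere, with independent uniform positions and signs. Then $\ip a\xi$ is a sum of independent symmetric variables bounded by $1$, with total variance at most $1$. Hence $\E e^{\ip a\xi}\le e$, and a union bound gives an outcome with $\xi/(2+\log m)\in R$. For the objective $\xi$, the width of $X$ is $2$ and that of $R$ is at least $q/(2+\log m)$. At polynomial size, the loss is thus nearly linear in $q$. In particular, Theorem~\ref{thm:elim} does not extend to $d=q$.

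The second example shows that a structured disjunction can be much easier than the worst case. The convex hull of
\begin{equation}\tag{ex-2}
\Big[x\ge0,\ \textstyle\sum_ix_i\le1\Big]\ \vee\ \Big[x\le0,\ \textstyle\sum_ix_i\ge-1\Big]
\end{equation}
is the cross-polytope, on which the approximation lower bound of \cite{cdf} is based. In the spirit of the $P$-split, partition the variables into groups $\mathcal I_1,\dots,\mathcal I_P$ of size $n/P$, assumed to be a power of two. With a Hadamard matrix $T$ of that order, add to the big-M formulation the constraints
\[
\norm{Tx_{\mathcal I_s}}_\infty\le\alpha_s\quad(s=1,\dots,P),\qquad\sum_s\alpha_s\le1.
\]
They are valid, as $\alpha_s=\norm{x_{\mathcal I_s}}_1$ shows. They imply $|x_{\mathcal I_s}|\le\alpha_s$, so the gap is at most $\sqrt{n/P}$. For $P=n/2$ this is a constant. A lower bound matching Theorem~\ref{thm:upper} therefore needs a different instance.

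\section{Worst-case comparison}\label{sec:lower}
We now compare the formulations of Theorem~\ref{thm:upper} with all formulations allowed by Assumption~\ref{ass:terms}. As in the work of Yannakakis \cite{yannakakis}, we study a formulation through the values of affine functions at lifts of the vertices.

\subsubsection{Random simplices}
Let $N=k(n+1)$, and let $A$ be a standard Gaussian $n\times N$ matrix with columns $v_1,\dots,v_N$. Divide the columns into $k$ groups of $n+1$, and let the disjuncts be the convex hulls of the groups. Almost surely these are full-dimensional simplices, so $f=N$.

We consider decompositions
\begin{equation}\label{eq:decomp}
A=\sum_je_js_j^T,\qquad e_j\in\R^n,\quad|e_j|\le1,\quad s_j\in\R^N,
\end{equation}
with any finite number of summands. The \emph{load} of \eqref{eq:decomp} is $\Gamma=\max_i\sum_j|s_j(i)|$. Decomposing $A$ column by column gives load $\max_i|v_i|$. The next lemma shows that a rank deficiency of $d$ among the $s_j$ forces a load about $\sqrt d$ times larger, for fixed $k$.

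\begin{lemma}\label{lem:load}
There are absolute constants $n_0,C_1,c_1>0$ such that, for $n\ge n_0$, the following holds with positive probability. We have $\norm A_{\rm op}\le3\sqrt N$. Moreover, for every integer $d$ with $C_1k\log N\le d\le n/4$, every decomposition \eqref{eq:decomp} whose $s_j$ span a space of dimension at most $N-d$ has load
\[
\Gamma>\Gamma_d:=\frac{c_1}{k^2}\sqrt{\frac{Nd}{\log N}}.
\]
\end{lemma}
\begin{proof}
\emph{A small family of matrices.} For an integer $1\le t\le N$, let $\mathcal K_t$ consist of all sums of $36N$ matrices $\kappa\,\sigma\sigma^T$. Here $\sigma$ is an average of $t$ signed coordinate vectors, and $\kappa\in[0,2t^2]$ is an integer multiple of $1/(36Nt)$. Then $\log|\mathcal K_t|\le C_0Nt\log N$ for an absolute constant $C_0\ge1$. For a given $d$, put
\[
t=\left\lfloor\frac{nd}{64C_0N\log N}\right\rfloor.
\]
For $C_1$ large we have $1\le t\le N$ and $t\ge c\,d/(k\log N)$. Also $|\mathcal K_t|\le e^{nd/64}$.

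\emph{The random event.} Let $n'=\lfloor n/4\rfloor$. For each $K'\in\mathcal K_t$, fix a subspace $V=V(K')$ spanned by orthonormal eigenvectors for its $n'$ smallest eigenvalues. Let $\varphi(A)$ be the minimum of $\norm{AO}_F$ over all matrices $O$ with $d$ orthonormal columns in $V$. The function $\varphi$ is $1$-Lipschitz. By (F1), its mean is at least $\sqrt d(\sqrt n-\sqrt{n'})\ge\sqrt{nd}/2$, and the inequality
\begin{equation}\label{eq:event}
\varphi(A)\ge\sqrt{nd}/4
\end{equation}
fails with probability at most $e^{-nd/32}$. The bound on $\norm A_{\rm op}$ fails with probability at most $e^{-N/2}$. For large $n_0$, we have $e^{-N/2}+\sum_{d\ge1}e^{-nd/64}<1$. So with positive probability the norm bound holds, and \eqref{eq:event} holds for every $d$ and every $K'$. Fix such an $A$.

\emph{Approximating a decomposition.} Take a decomposition as in the statement, and discard its zero summands. Put $\hat s_j=s_j/\norm{s_j}_1$ and $\omega_j=\norm{s_j}_1/\Gamma$. Then
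\[
\sum_j\omega_j|\hat s_j(i)|\le1\quad\text{for all }i,\qquad\sum_j\omega_j\le N.
\]
Let $B$ have rows $\sqrt{\omega_j}\,\hat s_j^T$, and let $E$ have columns $\Gamma\sqrt{\omega_j}\,e_j$. Then $A=EB$ and $\norm E_F^2\le\Gamma^2N$. Put $K=B^TB$.

Let $\sigma_j$ be the average of $t$ independent signed coordinate vectors, where coordinate $i$ is chosen with probability $|\hat s_j(i)|$ and receives the sign of $\hat s_j(i)$. With $D_j=\diag(|\hat s_j(i)|)_i$, we have
\[
\E\,\sigma_j\sigma_j^T=(1-1/t)\,\hat s_j\hat s_j^T+D_j/t,\qquad\hat s_j\hat s_j^T\preceq D_j,\qquad\sum_j\omega_jD_j\preceq I.
\]
Therefore $\bar K=\sum_j\omega_j\E\,\sigma_j\sigma_j^T$ satisfies $K\preceq\bar K\preceq K+I/t$ and $\bar K\preceq I$. Apply (F3) to $\bar K$. A nonzero $\sigma$ has length at least $1/t$, so the resulting weights are at most $2t^2$. Rounding them up to multiples of $1/(36Nt)$ adds at most $I/t$. We obtain $K'\in\mathcal K_t$ with
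\begin{equation}\label{eq:sandwich}
K\preceq K'\preceq2K+3I/t.
\end{equation}

\emph{Two bounds on one eigenvalue.} Let $V=V(K')$, and let $\vartheta$ be the $n'$th smallest eigenvalue of $K'$. By \eqref{eq:event}, the $d$ smallest squared singular values of $A$ on $V$ have average at least $n/16$. The same then holds for all $n'$ of them. By the left inequality in \eqref{eq:sandwich},
\begin{equation}\label{eq:low}
nn'/16\le\norm{A\Pi_V}_F^2\le\norm E_F^2\norm{B\Pi_V}_{\rm op}^2\le\Gamma^2N\vartheta.
\end{equation}

Let $F$ be a subspace of dimension $d$ orthogonal to all $s_j$. Both $A$ and $K$ vanish on $F$. Put $\eta=\sqrt{n/N}/24$. We claim that some nonzero $z\in F$ satisfies $|\Pi_{V^\perp}z|\ge\eta|z|$. Otherwise $\Pi_V$ is injective on $F$, and every nonzero $z\in F$ has
\[
|A\Pi_Vz|=|A\Pi_{V^\perp}z|<3\sqrt N\eta|z|\le\tfrac14\sqrt n\,|\Pi_Vz|.
\]
An orthonormal basis of $\Pi_VF$ would then contradict \eqref{eq:event}. For such a $z$, the right inequality in \eqref{eq:sandwich} gives
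\[
\vartheta\eta^2|z|^2\le z^TK'z\le3|z|^2/t.
\]
So $\vartheta\le CN/(nt)$. Substituting into \eqref{eq:low} yields
\[
\Gamma^2\ge\frac{c\,n^3t}{N^2}\ge\frac{c\,Nd}{k^4\log N},
\]
and the lemma follows for small $c_1$.\qed
\end{proof}

\subsubsection{Points that a small formulation cannot cut off}
The next lemma treats all constraints allowed by Assumption~\ref{ass:terms} at once. A step away from the mean of feasible points remains feasible if it is short, relative to the spread of those points, under a few linear maps.

\begin{lemma}\label{lem:step}
Let $\mathcal Q$ be the continuous relaxation of a formulation of size at most $m$. Let $y$ be a random point of $\mathcal Q$ with finite support and mean $\bar y$. There is a list of at most $3m$ linear maps $T$ into Euclidean spaces such that $\bar y+\Delta\in\mathcal Q$ whenever
\begin{equation}\label{eq:short}
|T\Delta|\le\tfrac18\,\E|T(y-\bar y)|\qquad\text{for all $T$ in the list.}
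\end{equation}
\end{lemma}
\begin{proof}
We write each term as an affine function plus a convex remainder $\psi\ge0$ with $\psi(\bar y)=0$. We first list at most two maps per term which ensure
\begin{equation}\label{eq:half}
\psi(\bar y+\Delta)\le\tfrac12\,\E\psi(y).
\end{equation}

For a convex function of one affine form, subtract a tangent at the mean. The remainder is $h(T(y-\bar y))$, where $T$ is a linear form, $h\ge0$ is convex and $h(0)=0$. List $T$. The positive and negative parts of $T(y-\bar y)$ both have mean $\tau=\frac12\E|T(y-\bar y)|$. Jensen's inequality, applied to each part, gives $\E\psi(y)\ge h(\tau)+h(-\tau)$. Since $|T\Delta|\le\tau/4$, convexity gives \eqref{eq:half}.

For a term $|z|$ with $z$ affine in $y$, rotate so that $\E z=(r,0)$ with $r\ge0$, and write $z=(z_1,z_\perp)$. Take $\psi=|z|-z_1$, and list the linear parts of $z_1$ and $z_\perp$. With $\varepsilon=\E\psi(y)$, we have $\E|z_1-r|\le\varepsilon+2r$. Since $|z_\perp|^2=(|z|-z_1)(|z|+z_1)$, we also have $\E|z_\perp|\le\sqrt{\varepsilon(\varepsilon+2r)}$. By \eqref{eq:short}, the value $z'$ at $\bar y+\Delta$ satisfies
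\[
z_1'\ge\tfrac34r-\tfrac18\varepsilon,\qquad|z_\perp'|^2\le\tfrac1{64}\varepsilon(\varepsilon+2r).
\]
Thus $z_1'+\varepsilon/2\ge0$ and
\[
(z_1'+\varepsilon/2)^2-(z_1')^2\ge\tfrac18\varepsilon(\varepsilon+2r)\ge|z_\perp'|^2,
\]
which is \eqref{eq:half}.

Finally, each constraint now reads $\sum\psi\le s$ with $s$ affine. List the linear part of $s$. Feasibility of $y$ gives $s(y)\ge0$ and $\sum\E\psi(y)\le s(\bar y)$. The first fact gives $\E|s(y)-s(\bar y)|\le2s(\bar y)$, so $s(\bar y+\Delta)\ge\frac34s(\bar y)$. The second fact and \eqref{eq:half} give $\sum\psi(\bar y+\Delta)\le\frac12s(\bar y)$. Hence the constraint holds at $\bar y+\Delta$.\qed
\end{proof}

\subsection{Lower bounds}
A single disjunction is hard for all numbers of variables and all sizes simultaneously.

\begin{theorem}\label{thm:lower}
For all $n\ge1$ and $k\ge2$, there is a disjunction of $k$ full-dimensional simplices in $\R^n$ with the following property. Let $d\ge0$ and $m\ge2$ be integers. Every formulation satisfying Assumption~\ref{ass:terms} with size at most $m$ and at most $(k-1)(n+1)-d$ auxiliary variables, integer or continuous, has
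\[
\gap\ge\frac{c}{k^2\log(kn)}\sqrt{\frac{d}{k\log m}}.
\]
\end{theorem}
\begin{proof}
We may assume $d\le k(n+1)$. Since $\gap\ge1$, we may also assume that $n$ exceeds any given constant. Take $A$ from Lemma~\ref{lem:load} and put $d'=\min\{d,\lfloor n/4\rfloor\}$, so that $d'\ge d/(8k)$. It suffices to show
\begin{equation}\label{eq:goal}
\gap\ge\frac{c\sqrt{d'}}{k^2\log N\sqrt{\log m}}.
\end{equation}
For small $c$, this follows from $\gap\ge1$ unless $d'\ge C_1k\log N$ and $\Gamma_{d'}\ge6\sqrt N$. Assume both, and assume that the gap is finite.

Let $\mathcal Q$ be the continuous relaxation, with projection $R$. Choose a lift $y_i\in\mathcal Q$ of each $v_i$. Let $L\subseteq\R^N$ consist of the vectors $(s(y_1),\dots,s(y_N))$ for all affine functions $s$. Then $\dim L\le N-d$, and $L$ contains $\mathbf 1$ and the rows of $A$.

\emph{Separation.} This step is the argument behind Pietsch's domination theorem \cite{pietsch}. Let $\mathcal M$ be the space of $n\times N$ matrices with rows in $L$. In $\mathcal M\times\R^N$, consider the convex cone of all pairs
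\[
\Big(\sum_je_js_j^T,\ u\Big)\quad\text{with}\quad|e_j|\le1,\quad s_j\in L,\quad u_i\ge\sum_j|s_j(i)|\ \text{ for all }i.
\]
By Lemma~\ref{lem:load}, the pair $(A,\Gamma_{d'}\mathbf 1)$ is not in this cone. So some nonzero functional $(M,u)\mapsto\tr(MG)-\ip pu$ on $\mathcal M\times\R^N$ is nonpositive on the cone and nonnegative at this pair. Here $G$ is an $N\times n$ matrix. It follows that $p\ge0$ and
\begin{equation}\label{eq:G}
|G^Ts|\le\sum_ip_i|s(i)|\quad(s\in L),\qquad\tr(AG)\ge\Gamma_{d'}\sum_ip_i.
\end{equation}
If $p$ were zero, the functional would vanish on $\mathcal M\times\R^N$. We can therefore scale so that $p$ is a probability vector.

\emph{A random feasible direction.} Apply Lemma~\ref{lem:step} to the random point that equals $y_i$ with probability $p_i$, and let $\bar y$ be its mean. For $g\in\R^n$, define
\[
\Delta(g)=\sum_i(Gg)_i\,(y_i-\bar y).
\]
For a linear form $T$, the vector $s=(T(y_i-\bar y))_i$ lies in $L$, and $T\Delta(g)=\ip{G^Ts}g$. So \eqref{eq:G} gives
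\begin{equation}\label{eq:spread}
\E|T\Delta(g)|\le\sum_ip_i|T(y_i-\bar y)|.
\end{equation}
The Euclidean norm is a constant multiple of an average of absolute values of linear forms. Hence \eqref{eq:spread} also holds for vector-valued $T$.

Let $\nu(g)$ be the maximum of $|T\Delta(g)|/\sum_ip_i|T(y_i-\bar y)|$ over the list of Lemma~\ref{lem:step}. If a denominator is zero, the numerator vanishes identically by \eqref{eq:spread}, and we take the ratio to be zero. Each ratio is a seminorm of $g$ with mean at most $1$. By (F1) and a union bound, $\E\nu^2\le C\log m$. By Lemma~\ref{lem:step}, both points $\bar y\pm\tau\Delta(g)$ lie in $\mathcal Q$ for every $\tau>0$ with $8\tau\nu(g)\le1$.

\emph{Using $g$ as the objective.} The $x$-part of $\Delta(g)$ is $\Delta_x(g)=(A-\bar v\mathbf 1^T)Gg$, where $\bar v=\sum_ip_iv_i$. The feasible points just found show that
\[
2\ip g{\Delta_x(g)}\le8\,\nu(g)\wid_R(g)\le8\gap\cdot\nu(g)\wid_H(g).
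\]
We have $|v_i|\le3\sqrt N$ for all $i$, and $|G^T\mathbf 1|\le1$ by \eqref{eq:G}. Thus
\[
\E\ip g{\Delta_x(g)}=\tr(AG)-\mathbf 1^TG\bar v\ge\Gamma_{d'}-3\sqrt N\ge\Gamma_{d'}/2.
\]
Also $\wid_H(g)\le2\max_i|\ip g{v_i}|$, so $\E\wid_H(g)^2\le CN\log N$. The Cauchy--Schwarz inequality now gives
\[
\Gamma_{d'}\le C\gap\cdot\sqrt{\log m}\,\sqrt{N\log N},
\]
which is \eqref{eq:goal}.\qed
\end{proof}

\subsubsection{Two-term disjunctions}
For $k=2$, the two bounds give the law announced in the introduction.

\begin{corollary}\label{cor:law}
Let $0\le P\le n$, $f\ge2n+2$ and $m\ge40f$. Let $\gamma^*$ be the infimum of all $\gamma$ with the following property: every disjunction of two full-dimensional polytopes in $\R^n$ with at most $f$ inequalities has a formulation with one binary variable, at most $P$ continuous auxiliary variables, size at most $m$ and gap at most $\gamma$. Then
\[
\frac c{\log f}\ \le\ \frac{\gamma^*}{1+\sqrt{(n-P)/\log m}}\ \le\ C\log^4f.
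\]
This holds both for linear formulations and for all formulations satisfying Assumption~\ref{ass:terms}.
\end{corollary}
\begin{proof}
Apply Theorems~\ref{thm:upper} and~\ref{thm:lower} with $k=2$ and $d=n-P$, and use $\gamma^*\ge1$.\qed
\end{proof}

Solving the lower bound for the number of variables strengthens the bound $\Omega(n/\log n)$ of \cite{cdf}.

\begin{corollary}\label{cor:variables}
For every $n\ge2$, there are two simplices in $\R^n$ such that every formulation of their union satisfying Assumption~\ref{ass:terms}, with size at most $m\ge2$ and gap at most $\gamma$, has at least
\[
n-C\gamma^2\log m\,\log^2n
\]
auxiliary variables. For a constant gap and polynomial size, this is $n-O(\log^3n)$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:lower} with $k=2$ gives $d\le C\gamma^2\log m\log^2n$.\qed
\end{proof}

The same inequality shows that removing $d$ variables at a constant gap can require size $\exp(\Omega(d/\log^2n))$. For two simplices, exact Fourier--Motzkin elimination has size $\exp(O(d\log n))$. In the worst case, accepting a constant loss thus saves only logarithmic factors in the exponent.

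\begin{remark}
The $P$-split formulations target disjunctions with few constraints per disjunct over a common domain $\mathcal X$ \cite{kmt}. Having few constraints does not by itself avoid the lower bound. Let $\mathcal X\subset\R^{n+1}$ be the big-M relaxation of the two simplices in the variables $(x,\lambda)$, and consider $[\lambda\le0]\vee[\lambda\ge1]$ over $\mathcal X$. A formulation of this disjunction is also a formulation of the union of the simplices, with one more auxiliary variable and no larger gap. Our lower bound makes no claim about disjunctions with few constraints over a box.
\end{remark}

\section{Conclusions}
For linear two-term disjunctions, we have determined the worst-case trade-off between auxiliary variables, constraints and relaxation strength, up to logarithmic factors. Removing $d$ variables from the convex hull formulation while allowing size $m$ costs a gap of about $1+\sqrt{d/\log m}$. Linear formulations attain this bound. Convex separable and second-order cone constraints improve it by at most logarithmic factors. Substantially better intermediate formulations must therefore use the structure of the disjunction, as in example (ex-2).

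Our bounds for $k$ disjuncts differ by a factor $k^2$, so the exact law for large $k$ remains open. We have not optimized the powers of the logarithms. The upper bound is an existence result for polyhedral disjuncts, and we have not studied the cost of computing the map $Z$ or the performance of the reduced formulations in a solver.

\end{document}
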